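\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\En}{\mathcal E}
\newcommand{\Ls}{\mathscr L}
\newcommand{\Rg}{\mathscr R}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\tw}{\tilde w}
\newcommand{\btw}{\tilde{\B w}}
\newcommand{\eps}{\varepsilon}

\title{The Replica Formula for Non-Convex Generalized Linear Models:\\
A proof without message passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
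The replica method predicts the minimal training risk of a generalized linear
model with Gaussian data, whether or not the objective is convex. Vilucchio,
Dandi, Pirio Rossignol, Gerbelot and Krzakala established this prediction under
the replicon condition, by matching Gordon's lower bound with an approximate
message passing algorithm. We give a shorter proof in which Gordon's inequality
is the only substantial result quoted. For the upper bound, we first draw a
vector from the predicted law and then build the Gaussian design around it, by
rank-one resamplings along two martingales. The replicon condition enters once,
through the Gaussian Poincar\'e inequality. State evolution is not used.
\end{abstract}

\section{Introduction}

Exact high-dimensional asymptotics for regression with Gaussian data are by now
standard when the objective is convex. Statistical physics predicts that the
same formulas hold for many non-convex objectives, subject to a stability
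criterion called the \emph{replicon condition}. A general theorem of this kind
is due to Vilucchio et al.\ \cite[Theorem~2.1]{V}. Our purpose is to prove it
more simply.

The data are $n$ independent pairs $(\B x_\mu,y_\mu)$, with
$\B x_\mu\sim\mathcal N(0,I_d)$ and $y_\mu\sim P_{\rm out}(\cdot\mid s_\mu)$.
Here $s_\mu=\B x_\mu^\top\btw/\sqrt d$ for a teacher vector $\btw\in\R^d$. For
$\B w\in\R^d$ put $m_{\B w}=\btw^\top\B w/d$ and $q_{\B w}=\|\B w\|^2/d$. Given a
loss $\Ls$, a regularizer $\Rg$ and $0\le a\le b\le\infty$, the problem is
\begin{equation}\label{eq:risk}
\A_d^\star=\min_{a\le q_{\B w}\le b}\A_d(\B w),\qquad
\A_d(\B w)=\frac1d\sum_{\mu=1}^n
\Ls\Big(y_\mu,\frac{\B x_\mu^\top\B w}{\sqrt d}\Big)
+\frac1d\sum_{i=1}^d\Rg(w_i).
\end{equation}

Gordon's inequality bounds $\A_d^\star$ from below without convexity, so the
difficulty is the upper bound. In \cite{V} it comes from approximate message
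passing (AMP). That route imports the state evolution theorem \cite{BM,JM},
identifies a fixed point of the state evolution, proves that successive
iterates approach each other, compares projected and unprojected iterations,
and finally evaluates the risk along the iterates.

We replace these steps by one coupling, Lemma~\ref{lem:coupling}, which is
proved from the law of large numbers. Our candidate vector has independent
coordinates with the predicted law, so there is no algorithm to analyze. The
rest of the proof also shortens. Fixing the Lagrange multipliers before applying
Gordon's inequality removes the compactness arguments for them. The claim about
minimizers then needs only a one-sided bound on the perturbed problem.

\subsection{Further related works}

\paragraph{Gaussian comparison ---}
The lower bound is the usual application of Gordon's inequality \cite{G,TOH}.
The plan of matching it by a construction is that of \cite{V}, and earlier of
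Montanari and Richard \cite{MR}. Bosch \cite{Bo} recently gave a
finite-temperature formula for the gap in Gordon's inequality.

\paragraph{Gaussian conditioning ---}
Exposing a Gaussian matrix along adaptively chosen directions is Bolthausen's
method \cite{B}, and the times in \eqref{eq:mart} obey the rectangular form of
his covariance recursion. The rank-one resampling identity is also used by Lu
\cite{Lu}, and Reeves \cite{Re} analyzes first-order methods by an explicit
coupling. Left and right directions alternate as in Golub--Kahan
bidiagonalization, which Silverstein \cite{Si} applied to Gaussian matrices.

\paragraph{Orthogonal increments ---}
Building near-optimizers from orthogonal increments goes back to Subag \cite{Su}
and Montanari \cite{Mo}. The closest statement to our coupling is a feasibility
theorem of Montanari and Zhou \cite[Theorem~3.1]{MZ} for spherical weights,
which they prove through state evolution. Huang, Sellke and Sun \cite{HSS} run
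an incremental AMP on a Brownian revelation of the disorder. What we add is the
choice of directions, namely the increments of two Doob martingales, each of
which sets the clock of the other. With this choice the effect of the
conditioning is a telescoping sum.

\paragraph{Non-convex estimation ---}
Montanari and Saeed \cite{MS} recover the characterization of \cite{V} by the
Kac--Rice formula, for smooth losses, ridge regularization and large $n/d$. Liu,
Adhikari and Pandit \cite{LAP} extend state evolution to discontinuous proximal
maps. We know of no earlier proof of the general theorem that avoids AMP.

\paragraph{Notation:}
A function is \emph{pseudo-Lipschitz of order $k$} if
$|f(x)-f(x')|\le C(1+\|x\|+\|x'\|)^{k-1}\|x-x'\|$. A vector or matrix is
\emph{standard Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1)$. The
matrix $X$ has rows $\B x_\mu^\top$. Constants $C$ do not depend on $d$.

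\section{Statement of Main Result}

\begin{assumption}[High-dimensional limit]\label{as:1}
$n/d\to\alpha\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Teacher and channel]\label{as:2}
Almost surely, $\rho_d:=\|\btw\|^2/d\to\rho\in(0,\infty)$, and the empirical law
of the coordinates of $\btw$ converges weakly to a law $P_{\tw}$ with second
moment $\rho$. The channel $P_{\rm out}$ is fixed, and the labels lie in a
bounded set $\mathcal Y$.
\end{assumption}

\begin{assumption}[Loss and regularizer]\label{as:3}
$\Ls$ and $\Rg$ are pseudo-Lipschitz of finite order. For some $V_L,V_R>0$, the
functions $z\mapsto\Ls(y,z)+z^2/(2V_L)$ and $w\mapsto\Rg(w)+w^2/(2V_R)$ are
convex. If $b=\infty$, then $\Ls$ and $\Rg$ are bounded below and
$\Rg(w)\ge C_Rw^2$ for large $|w|$, with $C_R>0$. If $b<\infty$, then
$\Ls(y,z)+\gamma z^2$ is bounded below on $\mathcal Y\times\R$ for every
$\gamma>0$.
\end{assumption}

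Let $s\sim\mathcal N(0,\rho)$ and $y\sim P_{\rm out}(\cdot\mid s)$.
Independently, draw $\tw\sim P_{\tw}$ and $g,h\sim\mathcal N(0,1)$. For
$m^2\le\rho q$, $\nu\in\R$ and $\tau,\kappa,\eta>0$, put
\[
\sigma=\sqrt{q-m^2/\rho},\qquad \omega=\frac m\rho s+\sigma h,\qquad
u=\nu\tw+\kappa g,
\]
and define
\begin{gather}
M_L=\inf_z\Big[\Ls(y,z)+\frac\kappa{2\tau}(z-\omega)^2\Big],\qquad
M_R=\inf_w\Big[\Rg(w)+\frac\eta2w^2-uw\Big],\label{eq:env}\\
\En(m,q,\tau,\kappa,\nu,\eta)
=\frac{\kappa\tau}2+\nu m-\frac{\eta q}2+\alpha\,\E M_L+\E M_R.\label{eq:E}
\end{gather}
With $D=\{(m,q):m^2\le\rho q,\ a\le q\le b\}$, the replica prediction is
\[
\A^\star=\sup_{\kappa,\nu,\eta}\ \inf_{(m,q)\in D,\ \tau}\En .
\]
The set $\mathcal S^\star$ of extremizers consists of the points with
$(m,q)\in D$ at which $\En=\A^\star$ and $\En$ is stationary in
$(\tau,\kappa,\nu,\eta)$.

\begin{assumption}[Weak convexity]\label{as:4}
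Some point of $\mathcal S^\star$ satisfies $\tau/\kappa<V_L$ and $1/\eta<V_R$.
\end{assumption}

Under these inequalities both problems in \eqref{eq:env} are strongly convex.
Their minimizers $Z=Z(y,\omega)$ and $W=W(u)$ are therefore unique, and are
Lipschitz in $\omega$ (uniformly in $y$) and in $u$.

\begin{assumption}[Replicon stability]\label{as:5}
At such a point,
\[
\Lambda:=\alpha\,\E\big[(\partial_uW)^2\big]\,
\E\Big[\frac{\kappa^2}{\tau^2}(\partial_\omega Z-1)^2\Big]<1 .
\]
\end{assumption}

\begin{theorem}[{\cite[Theorem~2.1]{V}}]\label{thm:main}
Suppose that Assumptions \ref{as:1}--\ref{as:5} hold.
\begin{enumerate}
\item $\A_d^\star\to\A^\star$ almost surely.
\item Let $\psi:\R^2\to\R$ be continuous, and suppose that
\[
\Psi(t)=\sup_{\kappa,\nu,\eta}\ \inf_{(m,q)\in D,\ \tau}
\big[\En+t\,\psi(m,q)\big]
\]
is differentiable at $0$. Then, almost surely, every sequence of global
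minimizers $\hat{\B w}$ satisfies
$\psi(m_{\hat{\B w}},q_{\hat{\B w}})\to\Psi'(0)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the printed statement]\label{rem:read}
Formula \eqref{eq:E} is the one derived in Section~6 of \cite{V}, with the square
expanded and $s$ left unnormalized. The display in Section~2 there misprints the
signs of the two envelope terms. We have also made three conventions explicit.
Appendix~\ref{app} shows that the statement is false if any one is dropped.
\begin{enumerate}
\item[(a)] Extremizers are stationary, as saddle points are. The proof in
\cite{V} uses six stationarity equations (Corollary~6.4 there). We need four, so
$q$ may equal $a$ or $b$.
\item[(b)] In $\Lambda$, the map $W$ is differentiated in the field $u$, and not
in $u/\eta$. This makes $\Lambda$ invariant under rescaling of the risk. For
ridge regularization it gives the usual condition \cite[Eq.~(36)]{MS}.
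\item[(c)] The last sentence of Assumption~\ref{as:3} is not printed in
\cite{V}. The proofs there (Lemmas 5.1 and 6.2) use the stronger property that
$\Ls$ is bounded below, for finite $b$ as well.
\end{enumerate}
\end{remark}

\begin{remark}[Order of optimization]\label{rem:order}
Our proof also gives the theorem with $\sup_{\kappa,\nu,\eta}\inf_{m,q,\tau}$
replaced by $\inf_{m,q}\sup_{\kappa,\nu,\eta}\inf_\tau$ in both $\A^\star$ and
$\Psi$. This is the version to use when $b=\infty$. Indeed, taking $m=0$,
$\tau=\sqrt q$ and $z=w=0$ in \eqref{eq:env} gives
$\En\le C(1+\sqrt q)-\eta q/2$. So for $b=\infty$ the original order has value
$-\infty$, and Assumption~\ref{as:4} cannot hold.
\end{remark}

\section{Outline of Proof}

We condition on the teachers and treat them as deterministic. An event holds
\emph{with high probability} (w.h.p.) if its failure probabilities are summable
in $d$. For random variables, $Y_d\to c$ will mean that $|Y_d-c|\le\eps$ w.h.p.\
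for every $\eps>0$. These notions depend only on the law at each $d$, so we may
realize the data on any probability space. By Borel--Cantelli they give almost
sure statements, however different dimensions are coupled.

The lower bound is local in $(m,q)$, and needs only Assumptions
\ref{as:1}--\ref{as:3}. Put $J(m,q)=\sup_{\kappa,\nu,\eta}\inf_\tau\En$.

\begin{proposition}\label{prop:lower}
Let $(m,q)\in D$ and $c<J(m,q)$. There is $\eps>0$ such that, w.h.p.,
$\A_d(\B w)>c$ for all $\B w$ in
$N_\eps=\{\B w:|m_{\B w}-m|\le\eps,\ |q_{\B w}-q|\le\eps\}$.
\end{proposition}

\begin{proposition}\label{prop:upper}
For every $\eps>0$, w.h.p.\ $\A_d^\star\le\A^\star+\eps$.
\end{proposition}

Stationarity gives $\A^\star=\alpha\,\E\Ls(y,Z)+\E\Rg(W)$. For the upper bound
we therefore want a vector $\B w$ with coordinates distributed like $W$, such
that $X\B w/\sqrt d$ has coordinates distributed like $Z$. We draw $\B w$ first,
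and cut $W$ and $Z-\omega$ into martingale increments. We then prescribe the
action of $X$ on the first family of increments, and that of $X^\top$ on the
second, in an order that keeps $X$ exactly Gaussian. The condition $\Lambda<1$
ensures that the increments exhaust $Z-\omega$.

\section{Preliminaries}

We use two textbook facts. A standard Gaussian $n\times d$ matrix has operator
norm at most $C\sqrt d$ w.h.p.\ \cite[Theorem~4.4.5]{Ve}. For Lipschitz $f$ and
a real Gaussian variable $\xi$, the Poincar\'e inequality
$\operatorname{Var}f(\xi)\le\operatorname{Var}(\xi)\,\E f'(\xi)^2$ holds
\cite[Theorem~3.20]{BLM}. The only other quoted result is the following.

\begin{theorem}[{Gordon \cite{G}; in this form \cite[Corollary~G.1]{MM}}]
\label{thm:gordon}
Let $S\subset\R^d\times\R^k$ and $T\subset\R^n$ be compact, and let $Q$ be
continuous on $S\times T$. Let $G\in\R^{n\times d}$, $\B g\in\R^d$ and
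$\B h\in\R^n$ be independent and standard Gaussian. For every $c\in\R$,
\[
\Pr\Big[\min_{(\B v,\B v')\in S}\max_{\B f\in T}
\big\{\B f^\top G\B v+Q\big\}\le c\Big]
\le2\Pr\Big[\min_{(\B v,\B v')\in S}\max_{\B f\in T}
\big\{\|\B v\|\B h^\top\B f-\|\B f\|\B g^\top\B v+Q\big\}\le c\Big].
\]
\end{theorem}

Let $\Pi$ be the orthogonal projection onto $\btw^\perp$. The labels depend on
$X$ only through $\B s=X\btw/\sqrt d$. Hence, if $G$ is \emph{any} standard
Gaussian matrix independent of $(\B s,\B y)$, the formula
\begin{equation}\label{eq:split}
\frac{X\B w}{\sqrt d}=\frac{m_{\B w}}{\rho_d}\,\B s+\frac{G\,\Pi\B w}{\sqrt d}
\qquad(\B w\in\R^d)
\end{equation}
defines data $(X,\B y)$ with the correct law.

\begin{lemma}[Law of large numbers]\label{lem:lln}
Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.\ Gaussian vectors of fixed dimension,
independent of the other variables. If $\phi$ is measurable with polynomial
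growth and $\varphi$ is pseudo-Lipschitz of order $2$, then
\[
\frac1d\sum_{\mu=1}^n\phi(s_\mu,y_\mu,\xi_\mu)\to\alpha\,\E\phi(s,y,\xi),
\qquad
\frac1d\sum_{i=1}^d\varphi(\tw_i,\xi_i)\to\E\varphi(\tw,\xi).
\]
\end{lemma}

\begin{proof}
The mean of the first average converges by dominated convergence for the
$\mathcal N(0,\rho_d)$ density. The mean of the second converges by
Assumption~\ref{as:2}, since $x\mapsto\E\varphi(x,\xi)$ is continuous with
quadratic growth. The centered summands $Y_j$ are independent, with
$\|Y_j\|_{L^4}\le C$ in the first case and $\|Y_j\|_{L^4}\le C(1+|\tw_j|)$ in the
second. Thus $\E(\sum Y_j)^4\le3(\sum\|Y_j\|_{L^4}^2)^2\le Cd^2$, and Markov's
inequality gives deviation probabilities $O(d^{-2})$.
\end{proof}

\begin{lemma}[Stationarity]\label{lem:stat}
At a point as in Assumption~\ref{as:4}, $|Z|\le C(1+|\omega|)$ and
\begin{equation}\label{eq:stat}
\E[\tw W]=m,\qquad \E W^2=q,\qquad \alpha\,\E(Z-\omega)^2=\tau^2,\qquad
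\E[gW]=\tau .
\end{equation}
Moreover $\A^\star=\alpha\,\E\Ls(y,Z)+\E\Rg(W)$, and $u\mapsto\Rg(W(u))$ is
pseudo-Lipschitz of order $2$.
\end{lemma}

\begin{proof}
The slopes of $\Ls(y,\cdot)$ at $0$ are bounded for $y\in\mathcal Y$. Strong
convexity then gives $|Z|\le C(1+|\omega|)$, and likewise $|W|\le C(1+|u|)$,
locally uniformly in the parameters. So we may apply the envelope theorem under
the expectations:
\begin{align*}
\partial_\nu\En&=m-\E[\tw W],&
\partial_\tau\En&=\frac\kappa2-\frac{\alpha\kappa}{2\tau^2}\E(Z-\omega)^2,\\
\partial_\eta\En&=\tfrac12(\E W^2-q),&
\partial_\kappa\En&=\frac\tau2+\frac\alpha{2\tau}\E(Z-\omega)^2-\E[gW].
\end{align*}
Setting these to zero gives \eqref{eq:stat}. When \eqref{eq:stat} is substituted
in \eqref{eq:E}, all terms but $\alpha\,\E\Ls(y,Z)+\E\Rg(W)$ cancel. Finally,
$\Rg(W)=M_R-\eta W^2/2+uW$, where $\partial_uM_R=-W$ and $W$ is Lipschitz.
\end{proof}

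\section{Proof of the Gordon Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $\kappa,\nu,\eta$ and $\delta>0$ with $\inf_\tau\En>c+3\delta$. Then $M_R$ is
finite at some $u_0$. Increasing $\eta$ by a small $\gamma>0$ lowers $\En$ by at
most $\gamma q/2$, which preserves the inequality. The new $M_R$ is concave in
$u$ and lies between $-C-(u-u_0)^2/(2\gamma)$ and $\Rg(0)$, so it is
pseudo-Lipschitz of order $2$. For each $\tau$, Assumption~\ref{as:3} gives
$|M_L|\le C(1+\omega^2)$. Thus Lemma~\ref{lem:lln} applies to both envelopes.

Put $H(\B w,\B z)=\frac1d\sum_\mu\Ls(y_\mu,z_\mu)+\frac1d\sum_i\Rg(w_i)$, and let
$\eps\le1$. W.h.p., $X\B w/\sqrt d$ lies in a fixed ball
$\mathcal B=\{\|\B z\|\le C\sqrt d\}$ for all $\B w\in N_\eps$. On this event,
\[
\min_{N_\eps}\A_d\ \ge\
\min_{\B w\in N_\eps,\ \B z\in\mathcal B}\ \max_{\|\B f\|=\kappa/\sqrt d}
\Big\{\B f^\top\Big(\frac{X\B w}{\sqrt d}-\B z\Big)+H(\B w,\B z)\Big\}.
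\]
Insert \eqref{eq:split} and apply Theorem~\ref{thm:gordon} conditionally on
$(\B s,\B y)$, with $\B v=\Pi\B w/\sqrt d$ and $\B v'=(\B w,\B z)$. After
maximizing over $\B f$, it remains to show that w.h.p., on
$N_\eps\times\mathcal B$,
\[
\frac\kappa{\sqrt d}\Big\|\frac{m_{\B w}}{\rho_d}\B s
+\sqrt{q_{\B w}-m_{\B w}^2/\rho_d}\ \B h-\B z\Big\|
-\frac\kappa d\,\B g^\top\Pi\B w+H(\B w,\B z)>c .
\]
The quantities $\rho_d$, $\|\B s\|^2/d$ and $\|\B h\|^2/d$ converge, and
$\B g^\top\btw/d\to0$. So for small $\eps$, w.h.p.\ the left side is uniformly
within $\delta$ of
\begin{equation}\label{eq:ao}
\kappa r-\frac\kappa d\,\B g^\top\B w+H(\B w,\B z)
+\nu(m-m_{\B w})+\frac\eta2(q_{\B w}-q),
\end{equation}
where $r=\|\B\omega-\B z\|/\sqrt d\le C$ and $\B\omega=m\B s/\rho+\sigma\B h$.

Let $\tau$ be the least multiple of $\delta/\kappa$ exceeding $r$. Then
$\kappa r\ge\kappa\tau-\delta\ge\frac{\kappa\tau}2+\frac{\kappa r^2}{2\tau}-\delta$.
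Minimizing coordinate by coordinate, we see that \eqref{eq:ao} is at least
\[
\frac{\kappa\tau}2+\nu m-\frac{\eta q}2+\frac1d\sum_\mu M_L(y_\mu,\omega_\mu)
+\frac1d\sum_iM_R(\nu\tw_i+\kappa g_i)-\delta .
\]
Here $\tau$ ranges over a fixed finite set. By Lemma~\ref{lem:lln}, w.h.p.\ this
expression is at least $\inf_\tau\En-2\delta>c+\delta$ for all such $\tau$.
\end{proof}

\section{Proof of the Upper Bound}

Fix a point satisfying Assumptions \ref{as:4} and \ref{as:5}. By
\eqref{eq:stat}, the variable $W-m\tw/\rho$ has second moment $\sigma^2$ and
inner product $\tau>0$ with $g$. Hence $\sigma>0$, and we can define
\[
F=\frac{W-m\tw/\rho}{\sigma},\qquad U=\frac{\sqrt\alpha\,(Z-\omega)}{\tau},
\qquad\theta=\frac{\tau}{\sigma\sqrt\alpha}.
\]
Here $F$ is a Lipschitz function of $(\tw,g)$. The variable $U$ is a function of
$(s,y,h)$ with linear growth, Lipschitz in $h$. By \eqref{eq:stat} and the chain
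rule,
\begin{equation}\label{eq:FU}
\E F^2=\E U^2=1,\qquad \E[gF]=\theta\sqrt\alpha,\qquad
\E(\partial_gF)^2\ \E(\partial_hU)^2=\Lambda .
\end{equation}

\subsection{Two Martingales}

Write $g=g(1)$ and $h=h(1)$ for independent standard Brownian motions $g(\cdot)$
and $h(\cdot)$. Start from $F_0=U_0=0$ and $r_0=t_0=0$. For $k\ge1$, define in
turn
\begin{equation}\label{eq:mart}
F_k=\E[F\mid\tw,g(t_{k-1})],\qquad r_k=\E F_k^2,\qquad
U_k=\E[U\mid s,y,h(r_k)],\qquad t_k=\E U_k^2 .
\end{equation}
By the Markov property, conditioning on the whole path up to the same time gives
the same result. We use the versions obtained by integrating out the remaining
Gaussian increment, so that $F_k$ is Lipschitz and $U_k$ has linear growth.

\begin{lemma}\label{lem:times}
The sequences $(r_k)$ and $(t_k)$ are non-decreasing in $[0,1]$, and
$\E(U-U_k)^2\le\Lambda^k$.
\end{lemma}

\begin{proof}
Conditioning on more increases the second moment, so monotonicity follows by
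induction. The Poincar\'e inequality, applied to the remaining increment, gives
\[
1-r_k=\E(F-F_k)^2\le(1-t_{k-1})\,\E(\partial_gF)^2,\qquad
1-t_k=\E(U-U_k)^2\le(1-r_k)\,\E(\partial_hU)^2 .
\]
Hence $1-t_k\le\Lambda(1-t_{k-1})$.
\end{proof}

Write $\Delta F_k=F_k-F_{k-1}$, and similarly $\Delta U_k$, $\Delta r_k$ and
$\Delta t_k$. Put $\Delta g_k=g(t_k)-g(t_{k-1})$ and
$\Delta h_k=h(r_k)-h(r_{k-1})$. For $k\ge1$,
\begin{equation}\label{eq:mom}
\begin{gathered}
\E(\Delta F_k)^2=\Delta r_k,\qquad \E(\Delta U_k)^2=\Delta t_k,\qquad
\E[\Delta F_k(F-F_k)]=0,\\
\E[\Delta g_k(F-F_k)]=\theta\sqrt\alpha\,\Delta t_k .
\end{gathered}
\end{equation}
The first three identities express the orthogonality of martingale increments.
For the last, $F_k$ is independent of $\Delta g_k$, and
$\E[\Delta g_k\mid\tw,g]=\Delta t_k\,g$.

\subsection{Construction of the Design}

Take standard Brownian motions $\B g(\cdot)$ in $\R^d$ and $\B h(\cdot)$ in
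$\R^n$, independent of each other and of $(\B s,\B y)$. A bold letter now denotes
the corresponding scalar function evaluated coordinatewise, either on
$(\btw,\B g(\cdot))$ or on $(\B s,\B y,\B h(\cdot))$. Thus $\B W,\B F_k\in\R^d$
and $\B U_k\in\R^n$. Lemma~\ref{lem:lln} gives the limits of the inner products
of such vectors, divided by $d$.

For vectors in $\R^n$, write $\B z\approx\B z'$ if
$\frac1d\sum_\mu|z_\mu-z'_\mu|^p\to0$ for every $p\ge1$. If $\eps_d\to0$ is a
random scalar, then $\eps_d\B z\approx0$ whenever the empirical moments of $\B z$
converge. This covers standard Gaussian vectors and the bold vectors in $\R^n$.

\begin{lemma}[Coupling]\label{lem:coupling}
For every $K\ge1$, these variables can be coupled with a standard Gaussian matrix
$G$, independent of $(\B s,\B y)$, in such a way that
\[
G\B F/\sqrt d\approx\B h+\theta\,\B U_K .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Consider the ordered list of independent variables
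\begin{equation}\label{eq:list}
(\B s,\B y),\ \Delta\B h_1,\ \Delta\B g_1,\ \dots,\ \Delta\B h_K,\ \Delta\B g_K .
\end{equation}
Let $\B e_k$, $\B v_k$ and $\B e$ be the unit vectors along $\Delta\B F_k$,
$\Delta\B U_k$ and $\B F-\B F_K$, a zero vector being assigned a fixed direction.
By \eqref{eq:mart}, $\B e_k$ is determined by the entries of the list before
$\Delta\B h_k$, and $\B v_k$ by the entries before $\Delta\B g_k$.

Let $G_K$ be standard Gaussian, independent of the list and of $\B g$. Then so is
the vector $G_K\B e$. We may therefore realize the last increment of $\B h$ as
\begin{equation}\label{eq:last}
\B h-\B h(r_K)=\sqrt{1-r_K}\;G_K\B e .
\end{equation}
For $k=K,\dots,1$, resample one left direction and then one right direction:
\begin{equation}\label{eq:resample}
G_k'=(I-\B v_k\B v_k^\top)\,G_k+\B v_k\frac{\Delta\B g_k^\top}{\sqrt{\Delta t_k}},
\qquad
G_{k-1}=G_k'\,(I-\B e_k\B e_k^\top)
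+\frac{\Delta\B h_k}{\sqrt{\Delta r_k}}\,\B e_k^\top .
\end{equation}
Steps of zero length are omitted. That is, if $\Delta t_k=0$ we use the version
$U_k=U_{k-1}$ and set $G_k'=G_k$. If $\Delta r_k=0$ we use $F_k=F_{k-1}$ and set
$G_{k-1}=G_k'$. Put $G=G_0$.

\emph{Law of $G$.} Replacing the component of a standard Gaussian matrix along a
fixed direction by an independent standard Gaussian vector preserves its law.
Suppose that $G_k$ is standard Gaussian and independent of the list through
$\Delta\B g_k$. Condition on the list through $\Delta\B h_k$, which fixes
$\B v_k$. We find that $G_k'$ is standard Gaussian and independent of this
shorter list. In the same way, $G_{k-1}$ is standard Gaussian and independent of
the entries before $\Delta\B h_k$. By downward induction, $G$ has the required
law. We also see that $G_k'\B e_k$ is a standard Gaussian vector.

\emph{Action on $\B F$.} Put $\B p_k=(\B F-\B F_k)/\sqrt d$ and
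$\zeta_k=h-h(r_k)+\theta(U_K-U_k)$. We show by downward induction that
\begin{equation}\label{eq:ind}
G_k\B p_k\approx\B\zeta_k .
\end{equation}
The case $k=0$ is the lemma. The case $k=K$ follows from \eqref{eq:last}, since
$\|\B p_K\|^2\to1-r_K$.

Assume \eqref{eq:ind} for some $k\ge1$. The first half of \eqref{eq:resample}
gives
\[
G_k'\B p_k=G_k\B p_k+\sqrt d\,\B v_k\,
\bigg(\frac{\Delta\B g_k^\top\B p_k}{\sqrt{d\,\Delta t_k}}
-\frac{\B v_k^\top G_k\B p_k}{\sqrt d}\bigg).
\]
By \eqref{eq:mom}, $\sqrt d\,\B v_k\approx\Delta\B U_k/\sqrt{\alpha\Delta t_k}$,
and the first fraction tends to $\theta\sqrt{\alpha\Delta t_k}$. The second
fraction tends to $0$ by \eqref{eq:ind}, because $\E[\Delta U_k\,\zeta_k]=0$: the
variable $\zeta_k$ consists of martingale increments after time $r_k$. Hence
$G_k'\B p_k\approx\B\zeta_k+\theta\,\Delta\B U_k$.

Since $\B p_{k-1}=\B p_k+\Delta\B F_k/\sqrt d$, the second half of
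\eqref{eq:resample} gives
\[
G_{k-1}\B p_{k-1}=G_k'\B p_k
+\frac{\|\Delta\B F_k\|}{\sqrt{d\,\Delta r_k}}\,\Delta\B h_k
+(\B e_k^\top\B p_k)\bigg(\frac{\Delta\B h_k}{\sqrt{\Delta r_k}}-G_k'\B e_k\bigg).
\]
By \eqref{eq:mom}, $\|\Delta\B F_k\|/\sqrt{d\,\Delta r_k}\to1$ and
$\B e_k^\top\B p_k\to0$. The last bracket is a difference of two standard
Gaussian vectors. Therefore
\[
G_{k-1}\B p_{k-1}\approx\B\zeta_k+\theta\,\Delta\B U_k+\Delta\B h_k
=\B\zeta_{k-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $K$, and define $X$ by \eqref{eq:split} with the matrix $G$ of
Lemma~\ref{lem:coupling}. Lemmas \ref{lem:lln} and \ref{lem:stat} give
$m_{\B W}\to m$, $q_{\B W}\to q$ and $\frac1d\sum_i\Rg(W_i)\to\E\Rg(W)$. In
particular $\Pi\B W=\sigma\B F+\eps_d\btw$ with $\eps_d\to0$. As $G\btw/\|\btw\|$
is standard Gaussian, we obtain
\begin{equation}\label{eq:XW}
X\B W/\sqrt d\approx\B Z_K,\qquad\text{where}\quad
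Z_K=\omega+\tau U_K/\sqrt\alpha .
\end{equation}
Since $q\in[a,b]$ and $q>0$, a vanishing correction turns $\B W$ into a feasible
vector $\B w$.
\begin{itemize}
\item If $q_{\B W}>b$, take $\B w=\lambda\B W$ with
$\lambda=\sqrt{b/q_{\B W}}$. Weak convexity gives
$\Rg(\lambda W_i)\le\lambda\Rg(W_i)+(1-\lambda)\big(\Rg(0)+W_i^2/(2V_R)\big)$.
\item If $q_{\B W}<a$, let $\B j$ be the indicator vector of
$\{i:\tw_i^2\le2\rho_d\}$, so that $\|\B j\|^2\ge d/2$. Take
$\B w=\B W+\beta\B j$ with $\beta\,\B j^\top\B W\ge0$ and $q_{\B w}=a$. Then
$\beta^2\le2(a-q_{\B W})$ and $|\Rg(w_i)-\Rg(W_i)|\le C|\beta|(1+|g_i|)^C$.
Also, $X\B j/\|\B j\|$ is standard Gaussian.
\end{itemize}
Otherwise take $\B w=\B W$. In all cases $X\B w/\sqrt d\approx\B Z_K$, and the
regularization term increases by at most $o(1)$. Since $\Ls$ is pseudo-Lipschitz,
Cauchy--Schwarz and Lemma~\ref{lem:lln} show that w.h.p.
\[
\A_d^\star\le\A_d(\B w)\le\alpha\,\E\Ls(y,Z_K)+\E\Rg(W)+\eps/2 .
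\]
By Lemma~\ref{lem:times} and $\Lambda<1$, $Z_K$ tends to $Z$ in $L^2$ as
$K\to\infty$. By Jensen's inequality it stays bounded in every $L^p$. Hence
$\E\Ls(y,Z_K)$ tends to $\E\Ls(y,Z)$. By Lemma~\ref{lem:stat}, the right side is
at most $\A^\star+\eps$ for large $K$.
\end{proof}

\section{Matching the Upper and Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There is a finite $b'\le b$ such that, w.h.p., every minimizer has
$q_{\hat{\B w}}\le b'$. For $b=\infty$ this follows from
Proposition~\ref{prop:upper} and the bound $\A_d(\B w)\ge C_Rq_{\B w}-C$.

Fix $\delta>0$ and $t$ with $\Psi(t)$ finite. By definition,
\begin{equation}\label{eq:J}
J+t\psi\ge\Psi(t)\quad\text{on }D .
\end{equation}
By Proposition~\ref{prop:lower} and the continuity of $\psi$, each point of $D$
has an open neighborhood such that, w.h.p.,
$\A_d(\B w)+t\psi(m_{\B w},q_{\B w})\ge\Psi(t)-\delta$ whenever
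$(m_{\B w},q_{\B w})$ lies in it. Finitely many of these neighborhoods cover the
compact set $D\cap\{q\le b'\}$. Since $m_{\B w}^2\le\rho_dq_{\B w}$ and
$\rho_d\to\rho$, for large $d$ they cover all pairs $(m_{\B w},q_{\B w})$ with
$a\le q_{\B w}\le b'$. Thus, w.h.p., every minimizer satisfies
\[
\A_d^\star+t\,\psi(m_{\hat{\B w}},q_{\hat{\B w}})\ge\Psi(t)-\delta .
\]
At $t=0$, together with Proposition~\ref{prop:upper}, this proves
$\A_d^\star\to\Psi(0)=\A^\star$. Applying it at $t$ and $-t$, for small $t>0$,
then gives almost surely
\[
\frac{\Psi(t)-\Psi(0)}t
\le\liminf_d\psi(m_{\hat{\B w}},q_{\hat{\B w}})
\le\limsup_d\psi(m_{\hat{\B w}},q_{\hat{\B w}})
\le\frac{\Psi(0)-\Psi(-t)}t .
\]
Letting $t\downarrow0$ along a sequence proves the second claim.
\end{proof}

The order of optimization was used only in \eqref{eq:J}. That inequality also
holds for $\Psi(t)=\inf_D[J+t\psi]$, which proves Remark~\ref{rem:order}.

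\appendix
\section{Necessity of the Three Conventions}\label{app}

These examples justify Remark~\ref{rem:read}. They are not used in the proof. In
all of them $P_{\tw}$ is centered, $n=\alpha d$, and $y$ is independent of $s$.
Then $\En$ does not depend on $m$ when $\nu=0$, and the points considered have
$m=\nu=0$. The function $\En$ is always concave in $(\kappa,\nu,\eta)$. So a
point that satisfies \eqref{eq:stat} and minimizes $\En$ in $(m,q,\tau)$ is a
saddle point, and lies in $\mathcal S^\star$.

\begin{example}[Stationarity]
Take $\Ls=z^2/2$, $\Rg=0$, $\alpha=4$, $a=1$ and $b=25$. Then
\[
\En=\frac{\kappa\tau}2+\frac{2\kappa q}{\tau+\kappa}+\nu m-\frac{\eta q}2
-\frac{\nu^2\rho+\kappa^2}{2\eta}.
\]
The choice $\nu=0$ is optimal, and for $\kappa\ge2$ the inner infimum is at most
$0$. For $\kappa<2$ and $\eta=\kappa x$, it equals
\[
\kappa\min_{q\in\{1,25\}}\Big(2\sqrt q-\frac{xq}2-\frac1{2x}\Big)
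-\frac{\kappa^2}2 .
\]
This is largest at $x=2/3$ and $\kappa=11/12$, so $\A^\star=121/288$. The inner
infimum is then attained at $q=25$, $\tau=10-\kappa$, where $\Lambda=9/100$. This
point attains both the supremum and the infimum, but it is not stationary. The
true limit of $\A_d^\star$ is $(\sqrt\alpha-1)^2/2=1/2$, by \cite{Si}.
\end{example}

\begin{example}[Normalization of $\Lambda$]
Differentiating $W$ in $u/\eta$ would replace $\Lambda$ by $\eta^2\Lambda$.
Multiplying $\Ls$ and $\Rg$ by a small constant multiplies $\eta$ by that
constant and leaves $\Lambda$ unchanged, so $\eta^2\Lambda<1$ can always be
arranged. It is therefore enough to find a saddle point, with convex $\Ls$ and
$\Rg$, at which the formula fails.

Take $\alpha=a=b=1$, $\Ls=z^2/2$ and $\Rg=\lambda(|w|-1)_+^2$. Given $\beta>1$,
choose $\gamma\in(0,1)$ so that
\[
W=\operatorname{sign}(g)\big[\min(\beta|g|,1)+\gamma(\beta|g|-1)_+\big]
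\]
has $\E W^2=1$. The values $\tau=\E[gW]$, $\kappa=1-\tau$, $\eta=\kappa/\beta$
and $\lambda=\eta(1/\gamma-1)/2$ give a saddle point with this $W$. As
$\beta\to\infty$ we have $\gamma\asymp\beta^{-2}$, $\lambda\asymp\beta$ and
\[
\A^\star=\kappa^2/2+\E\Rg(W)\longrightarrow\tfrac12\big(1-\sqrt{2/\pi}\big)^2
<0.021 .
\]
On the other hand, $\Pr[\chi^2_d\le d/10]\le(e^{0.9}/10)^{d/2}$ and
$e^{0.9}/10<1/4$. By a union bound, w.h.p.\ every sign vector has risk at least
$0.05$. A feasible $\B w$ with risk at most $1$ satisfies
$\|\B w-\operatorname{sign}\B w\|^2=2\sum_i|w_i|(|w_i|-1)\le2d/\sqrt\lambda$.
Hence $\liminf\A_d^\star\ge0.05-O(\lambda^{-1/4})>\A^\star$ for large $\beta$.
\end{example}

\begin{example}[Lower bound on the loss]
Take $\alpha=a=b=1$, with independent data sets for different $d$. Let
$y\in(0,1]$ satisfy $\Pr[1/y>x]=x^{-3/2}$ for $x\ge1$. Choose a small $\tau_0>0$
and then a small $\delta>0$. Put $\kappa=1-\tau_0$, $M=1/(4\tau_0)$ and
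\[
\Ls(y,z)=z^2/2-\min(Mz^2,\delta/|y|).
\]
This loss is pseudo-Lipschitz of order $5$, and is weakly convex with
$V_L=2\tau_0$. The function $\kappa\tau/2+\E M_L$ of $\tau$ is within $3\delta$ of
$\kappa\tau/2+\kappa/(2(\tau+\kappa))$, so it has a global minimizer $\tau$ close
to $\tau_0$.

Define $T$ by $\Pr[|g|>T]=\tau$. Put $S=\operatorname{sign}(g)(|g|-T)_+$,
$c=\sqrt{1-\E S^2}$, $\eta=\kappa$ and $\Rg(w)=\kappa T|w-c|-\kappa cw$. Then
$W=c+S$, and we have a saddle point satisfying Assumption~\ref{as:4}, with
$\A^\star\ge-1-3\delta$. As $\delta\to0$, $\partial_\omega Z$ stays bounded and
equals $\kappa/(\kappa+\tau)$ with probability tending to one. So $\Lambda$ tends
to $\tau_0<1$.

By the second Borel--Cantelli lemma, for infinitely many $d$ some sample has
$\delta/y_\mu>2Md$. For large such $d$, the vector
$\B w=\sqrt d\,\B x_\mu/\|\B x_\mu\|$ has risk at most $-M+2T+C$, with $C$ an
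absolute constant. Since $T=O(\sqrt{\log M})$, this is below $\A^\star-1$ when
$\tau_0$ is small.
\end{example}

\end{document}
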